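# Finitely Many Changes of the Center Point Suffice in Adaptive Localized Cayley Parametrization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive localized Cayley parametrization (ALCP) of Kume and Yamada runs a Euclidean algorithm in a Cayley chart of the Stiefel manifold and restarts it at each change of the center point. They proved that the gradient has limit inferior zero for line-search methods of Armijo type. We modify the strategy by adding a penalty outside a ball, and we change the center point only when this penalty holds the iterate back. Their conclusion then holds for every $C^1$ cost function and every convergent Euclidean algorithm that never exceeds its initial value. For definable cost functions, including all real analytic ones, the center point changes only finitely often. The iteration thus ends in one uninterrupted Euclidean run, whose asymptotic guarantees pass to the manifold. With random radii, the expected number of changes is bounded independently of the algorithm, the initial point and the accuracy. For polynomials of degree $k$ on a fixed Stiefel manifold of dimension $d\ge3$, its worst-case order is exactly $k^{d-1}$.

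## 1. Introduction

Let $1\le p\le N$ and $N\ge3$. The matrices $U\in\mathbb R^{N\times p}$ with $U^{\mathsf T}U=I_p$ form the Stiefel manifold $\mathrm{St}(p,N)$, of dimension $d:=Np-p(p+1)/2\ge2$.

**Problem 1.1.** Given a $C^1$ function $f:\mathrm{St}(p,N)\to\mathbb R$, find $U^\star$ with $\operatorname{grad}f(U^\star)=0$.

The generalized Cayley transform $\Phi_S$ with center point $S\in\mathrm O(N)$ identifies an open subset of $\mathrm{St}(p,N)$ with a vector space [3, 4]. A Euclidean algorithm can then be applied to $f_S:=f\circ\Phi_S^{-1}$, but it may stall far from the origin. The ALCP strategy [1] therefore picks a new center point, and restarts the algorithm, whenever the iterate leaves a bounded set.

The main theorem of Kume and Yamada [1, Theorem 3.9] gives $\liminf_n\|\operatorname{grad}f(U_n)\|=0$. It assumes a Lipschitz gradient, a monotone line-search method ("Type A"), and a gradient step with stepsize bounded below after each restart. A later version [2] adds a rate analysis. Related analyses exist for dynamic trivializations [7, 8, 9].

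The proof in [1] has two cases. With finitely many changes, the theory of the Euclidean algorithm applies to the last run. With infinitely many, only the first gradient step of each run is used, and that theory plays no part. This raises a question.

> *Can infinitely many changes of the center point be ruled out, whichever Euclidean algorithm is used?*

Finite-length arguments of Łojasiewicz type [10, 11] do not settle this. They need a condition on the angle between steps and gradients, which Type A methods need not satisfy. For the original strategy, the answer is yes for generic $f$ (Proposition 2.2), but no for an eigenbasis problem (Example 2.3). We propose a variant, *walled ALCP*, and prove the following.

1. The conclusion of [1, Theorem 3.9] holds without the Lipschitz, descent, Armijo and first-step conditions (Theorem 3.6(a)).
2. For every definable $f$, the number of changes is finite. With random radii it has an exponential tail, uniformly over algorithms and initial points (Theorem 3.6(b), (c)). Convergence of the whole sequence and rates of convergence are then inherited from the Euclidean algorithm (Corollary 3.7).
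3. For polynomials of degree $k$ and $d\ge3$, the expected number of changes is $O(k^{d-1})$ (Theorem 3.6(d)). No strategy that descends along a path through bounded parts of Cayley charts can do better (Theorem 3.8).

To our knowledge, no bound on the number of changes that is independent of the accuracy was known for a class of algorithms as general as Type A.

Several ingredients are borrowed. Finite sets of center points appear in [4, 5, 6]. Lemma 3.4 adapts the curve-selection proof of the quantitative Sard theorem [13]. The exponent $d-1$ also governs the length of polynomial gradient trajectories [12]. The lower bound uses a version of Nesterov's Chebyshev–Rosenbrock function [14].

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The Riemannian gradient $\operatorname{grad}f$ refers to the Frobenius metric. We split $S=[S_{\rm le}\ S_{\rm ri}]$ after column $p$, and $U$ into $U_{\rm up}$ and $U_{\rm lo}$ after row $p$. The matrix $I_{N\times p}$ consists of the first $p$ columns of $I$. Lebesgue measure is $\lambda$, cardinality is $\#$, and $\Delta:=\max f-\min f$.

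## 2. Preliminaries

### 2.1. Generalized Cayley transform

Let $Q_{N,p}\cong\mathbb R^d$ be the Euclidean space of matrices
$$V=\begin{bmatrix}A&-B^{\mathsf T}\\B&0\end{bmatrix},\qquad A=-A^{\mathsf T}\in\mathbb R^{p\times p},\quad B\in\mathbb R^{(N-p)\times p}.$$
If $\Xi:=I_p+S_{\rm le}^{\mathsf T}U$ is invertible, then $\Phi_S(U)\in Q_{N,p}$ has the blocks
$$A=\Xi^{-\mathsf T}(U^{\mathsf T}S_{\rm le}-S_{\rm le}^{\mathsf T}U)\,\Xi^{-1},\qquad B=-S_{\rm ri}^{\mathsf T}U\,\Xi^{-1}.\tag{1}$$
This map is a diffeomorphism onto $Q_{N,p}$ [3], with inverse
$$\Phi_S^{-1}(V)=2S(I+V)^{-1}I_{N\times p}-S_{\rm le}=2(S_{\rm le}-S_{\rm ri}B)(I_p+A+B^{\mathsf T}B)^{-1}-S_{\rm le}.\tag{2}$$
Since $\|(I+V)^{-1}\|_2\le1$, the map $\Phi_S^{-1}$ is $2$-Lipschitz. By compactness, each ball of $Q_{N,p}$ has a constant $\kappa\ge1$ such that, for all $V$ in the ball and all $S$,
$$\kappa^{-1}\|\nabla f_S(V)\|\le\|\operatorname{grad}f(\Phi_S^{-1}(V))\|\le\kappa\|\nabla f_S(V)\|.\tag{3}$$

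### 2.2. The original ALCP strategy

A *Type A algorithm* [1, Definition 3.4] starts along the negative gradient and takes Armijo steps along descent directions. Moreover, its gradients have limit inferior zero on every bounded infinite run on a function with Lipschitz gradient.

The strategy of [1] changes the center point when $\|A\|_2+\|B\|_2>T$ for a threshold $T$. Its center points have the form $\operatorname{diag}(\Theta,I_{N-p})$ with $\Theta\in\mathrm O(p)$. Let $U^{(l)}$ be the point at which the $l$th center point $S_l$ is chosen.

**Fact 2.1** ([1, Fact 2.2, Theorem 3.9 and its proof]). At $(S_l,U^{(l)})$ we have $\det\Xi\ge1$ and $\|A\|_2+\|B\|_2\le1$. Suppose that $\nabla f$ is Lipschitz, Type A algorithms are used, and the first stepsizes of the runs are bounded away from zero. Then $\liminf_n\|\operatorname{grad}f(U_n)\|=0$. If there are infinitely many changes, then $\operatorname{grad}f(U^{(l)})\to0$.

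We first record what can be said about the number of changes without modifying the strategy.

**Proposition 2.2.** *In the setting of Fact 2.1, let $T>1$. If distinct stationary points of $f$ have distinct values, then there are finitely many changes. For any $C^2$ function $f$, this condition holds for $f+\langle C,\cdot\rangle$ for almost every $C\in\mathbb R^{N\times p}$.*

*Proof.* Suppose there are infinitely many changes. Every cluster point of $(U^{(l)})$ is stationary and has the value $\lim_nf(U_n)$, so $(U^{(l)})$ converges. The map $(S,U)\mapsto\Phi_S(U)$ is uniformly continuous on $\{\det\Xi\ge1/2\}$. Hence $\Phi_{S_l}(U^{(l+1)})-\Phi_{S_l}(U^{(l)})\to0$, which contradicts $T>1$.

For the second claim, extend $f$ to a $C^2$ function near the manifold. A point $U$ is stationary for $f+\langle C,\cdot\rangle$ if and only if $C=U\Sigma-\nabla f(U)$ for a symmetric $\Sigma$. The right side is a $C^1$ map of $(U,\Sigma)$ between manifolds of dimension $Np$. By Sard's theorem, almost every $C$ is a regular value.

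The regular points are covered by countably many $C^1$ local inverses $C\mapsto(U_i(C),\Sigma_i(C))$. The value $v_i(C):=f(U_i(C))+\langle C,U_i(C)\rangle$ has gradient $U_i(C)$. So each set $\{v_i=v_j,\ U_i\ne U_j\}$ is a $C^1$ hypersurface and has measure zero. ∎

Cost functions with symmetries violate this condition, and the conclusion can then fail.

**Example 2.3** (Infinitely many changes). Let $N\ge2p+1$ and $f(U)=\|U_{\rm lo}\|^2$, an eigenbasis problem whose stationary values are integers. Start with $0<f(U_0)<1$. For the center points of [1], formula (2) shows that $f_S(V)=0$ exactly when $B=0$, and that
$$f_S(V)\le4\|B\|^2/(1+\sigma_{\min}(B)^2)^2.$$

Let $L$ be a common Lipschitz constant of the $\nabla f_S$. Begin each run with a gradient step whose stepsize lies in $[1/(2L),1/L]$ and keeps $B\ne0$. Suppose it reaches $V$ without causing a change.

Since $N-p-1\ge p$, there are $p$ independent vectors, each orthogonal to the corresponding column of the $B$-block of $\nabla f_S(V)$. Let $D\in Q_{N,p}$ have these columns as its $B$-block and have zero $A$-block. Then $D\perp\nabla f_S(V)$, and $0<f_S(V+sD)<f_S(V)$ for large $s$.

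For large $s$ and then small $\theta>0$, the vector $sD-\theta\nabla f_S(V)$ is a descent direction. Its unit step satisfies the Armijo condition, keeps $f>0$ and exceeds the threshold. An algorithm that takes these two steps and continues by gradient descent is of Type A. Every run is interrupted, whatever $T$ is.

### 2.3. Definable and semialgebraic sets

"Definable" refers to a fixed o-minimal expansion of the real field. The structure $\mathbb R_{\rm an,exp}$ contains all semialgebraic functions, all real analytic functions on $\mathrm{St}(p,N)$, and their compositions with $\exp$ and $\log$.

**Fact 2.4** ([15]). First-order formulas built from definable sets define definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in each definable family. A definable function of one variable is $C^1$ outside a finite set.

**Fact 2.5** ([16]). Let $D\ge1$. The following bounds do not depend on the coefficients.

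- (a) *Quantifier elimination.* A subset of $\mathbb R$ defined by a first-order formula in polynomials of degree at most $D$ has at most $(2D)^C$ connected components. Here $C$ depends only on the numbers of variables and polynomials.
- (b) *Thom–Milnor bound.* A subset of a sphere in $\mathbb R^d$ defined by one polynomial inequality of degree at most $D$ has at most $C_dD^{d-1}$ connected components.
- (c) *Bézout's inequality.* The number of nondegenerate complex solutions of a square polynomial system is at most the product of the degrees.

We also use the area formula $\int_\Gamma|du|=\int_{\mathbb R}\#u^{-1}(c)\,dc$ for a $C^1$ function $u$ on a one-dimensional manifold $\Gamma$.

## 3. Optimization over the Stiefel manifold with the walled ALCP strategy

### 3.1. Walled ALCP strategy

We round the input of the center-point rule of [1], so that only finitely many center points occur. Given $U$, round each entry of $U_{\rm up}$ to a nearest multiple of $1/(2p)$, obtaining $\widehat U$. For each possible $\widehat U$, fix $\Theta\in\mathrm O(p)$ with $\Theta^{\mathsf T}\widehat U$ symmetric positive semidefinite. Set $S(U):=\operatorname{diag}(\Theta,I_{N-p})$, and let $\mathcal S$ be the finite set of these matrices.

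**Lemma 3.1.** *For every $U$, the matrix $\Phi_{S(U)}(U)$ is defined and has norm less than $R:=3\sqrt p$.*

*Proof.* We have $\Xi=I_p+\Theta^{\mathsf T}\widehat U+E$ with $\|E\|\le1/4$, so $\|\Xi^{-1}\|_2\le4/3$. By (1), $\|A\|\le8/9$ and $\|B\|\le\frac43\sqrt p$. Hence $\|A\|^2+2\|B\|^2<9p$. ∎

Fix a weight $\mu>0$ and an integer $q\ge2$. For $r\in\mathcal I:=[R,R+1]$, define the *wall* and the walled cost function by
$$P_r(V):=\frac\mu q\max\{\|V\|-r,0\}^q,\qquad F_{S,r}:=f_S+P_r.$$
The function $F_{S,r}$ is coercive and equals $f_S$ on the ball of radius $r$.

**Algorithm 1** (Walled ALCP). The input is $U_0$ and radii $r_0,r_1,\ldots\in\mathcal I$. Put $\eta_l:=2^{-1-\sqrt l}$. Stage $l=0,1,\dots$ starts from the current point $U_n$ and proceeds as follows.

1. Set $S_l:=S(U_n)$, $t_l:=f(U_n)$ and $F_l:=F_{S_l,r_l}$.
2. Start a Euclidean algorithm on $F_l$ from $\Phi_{S_l}(U_n)$. Each new iterate $V$ yields the next point $\Phi_{S_l}^{-1}(V)$ of the sequence $(U_n)$.
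3. End the stage at the first iterate $V$, denoted $W_l$, that satisfies the alarm condition
$$\|V\|>r_l\quad\text{and}\quad\|\nabla F_l(V)\|\le\eta_l\|\nabla P_{r_l}(V)\|.\tag{4}$$

Let $K\in\{0,1,\dots,\infty\}$ be the number of stages that end. It counts every restart, even if the new center point equals the old one. Condition (4) says that the wall nearly cancels $\nabla f_{S_l}$. Given that gradient, the wall and the test cost $O(Np)$ operations.

**Definition 3.2** (Type B algorithm). A Euclidean algorithm is of *Type B* if each of its uninterrupted runs $(x_j)_{j\ge0}$ on a function $F=F_{S,r}$ satisfies
$$F(x_j)\le F(x_0)\ \text{ for all }j,\qquad\liminf_{j\to\infty}\|\nabla F(x_j)\|=0.$$
A run that stops at a stationary point is continued as a constant sequence. The algorithm may be randomized and may differ between stages.

If $\nabla f$ is Lipschitz and $q=2$, then $\nabla F_{S,r}$ is Lipschitz by [1, Fact A.2]. Monotone runs are bounded by coercivity, so every Type A algorithm is then of Type B. Under their usual smoothness assumptions, so are nonmonotone line searches [17], trust-region methods and, with $q=3$, cubic regularization [18].

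**Lemma 3.3.** *Let Algorithm 1 use Type B algorithms.*

- (a) *If stage $l$ ends, then $t_{l+1}+P_{r_l}(W_l)=F_l(W_l)\le t_l$. Hence $\sum_lP_{r_l}(W_l)\le\Delta$.*
- (b) *All iterates lie in the ball of radius $R+1+(q\Delta/\mu)^{1/q}$.*
- (c) *Let $\kappa$ be the constant in (3) for this ball. Every iterate $V$ of stage $l$ that violates (4) satisfies*
$$\|\nabla P_{r_l}(V)\|\le\frac{\|\nabla F_l(V)\|}{\eta_l},\qquad\|\operatorname{grad}f(\Phi_{S_l}^{-1}(V))\|\le\frac{2\kappa}{\eta_l}\|\nabla F_l(V)\|.\tag{5}$$

*Proof.* By Lemma 3.1, stage $l$ starts with $F_l=t_l$. So $F_l\le t_l$ and $P_{r_l}\le\Delta$ at all its iterates, which gives (a) and (b). The first inequality in (5) follows from the failure of (4). The second follows from the first, from (3), and from $\nabla f_{S_l}=\nabla F_l-\nabla P_{r_l}$. ∎

### 3.2. Convergence analysis for the walled ALCP strategy

We study the values of the cost function at which an alarm can occur close to the wall. For $\eta,\delta\in(0,1]$, $S\in\mathcal S$ and $r\in\mathcal I$, put
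$$X_S(r):=\{V:\ r<\|V\|\le r+\delta,\ \ \|\nabla F_{S,r}(V)\|\le\eta\|\nabla P_r(V)\|\},$$
$$\mathcal L_S(r):=F_{S,r}(X_S(r))\subset\mathbb R.$$
These sets do not depend on the Euclidean algorithm. If $f$ is definable, $\mathcal L_S(r)$ is a bounded set with a finite number $n_S(r)$ of connected components, and $n_S$ is bounded on $\mathcal I$.

The first lemma shows that a given value is an alarm value for few radii.

**Lemma 3.4.** *If $f$ is definable, there is $\Lambda\ge1$ such that, for all $\eta,\delta,S$ and all $t\in\mathbb R$,*
$$\lambda\{r\in\mathcal I:\ t\in\overline{\mathcal L_S(r)}\}\le\Lambda\eta.$$
*If $f$ is a polynomial of degree at most $k$, one can take $\Lambda=(2k)^C$ with $C=C(N,p,q)$.*

*Proof.* Let $J:=\{r\in\mathcal I:t\in\mathcal L_S(r)\}$. For $r\in J$, consider the compact set
$$\{V:\ r\le\|V\|\le r+\delta,\ \ \|\nabla F_{S,r}(V)\|\le\eta\|\nabla P_r(V)\|,\ \ F_{S,r}(V)=t\}.$$
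Among its points of largest norm, let $V(r)$ be the lexicographically smallest in orthonormal coordinates $V_1,\dots,V_d$. Then $\|V(r)\|>r$.

This selection is definable jointly in $(r,t,\eta,\delta)$. By Fact 2.4, it is $C^1$ in $r$ outside a finite set. Also, each fiber $\{r\in J:V_i(r)=c\}$ has at most $b$ components, with $b\ge1$ independent of $i,c,t,\eta,\delta,S$.

Differentiating $F_{S,r}(V(r))=t$ with respect to $r$ gives
$$\langle\nabla F_{S,r}(V(r)),V'(r)\rangle=\mu(\|V(r)\|-r)^{q-1}=\|\nabla P_r(V(r))\|>0.$$
The left side is at most $\eta\|\nabla P_r(V(r))\|\,\|V'(r)\|$, so $\eta\|V'(r)\|\ge1$. We have $|V_i|\le R+2$, and almost every fiber of $V_i$ has at most $b$ points. The area formula yields
$$\lambda(J)\le\eta\sum_{i=1}^d\int_J|V_i'(r)|\,dr\le2d(R+2)b\,\eta.$$

Now let $t\in\overline{\mathcal L_S(r)}$. Then $\mathcal L_S(r)$ contains $t$, or contains $t+1/j$ for all large $j$, or contains $t-1/j$ for all large $j$. The bound above holds at every level. By Fatou's lemma, each of the three cases therefore occurs on a set of radii obeying that bound. So $\Lambda=6d(R+2)b$ works.

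If $f$ is a polynomial, (2) shows that $f_S$ and its first and second derivatives are rational of degree $O(k)$. Their denominators are powers of $\det(I+V)>0$. The fibers of $V_i$ are thus defined by formulas of degree $O(k)$, with the numbers of variables and polynomials bounded in terms of $d$. Fact 2.5(a) gives $b\le(2k)^C$. ∎

For polynomials, a direct component count in $\mathbb R^d$ gives $n_S(r)=O(k^d)$. Averaging over the radius saves a factor $k$ in a thin shell.

**Lemma 3.5.** *If $f$ is a polynomial of degree at most $k$, then*
$$\int_{\mathcal I}n_S(r)\,dr\le C\,(k^{d-1}+\delta k^d),\qquad C=C(N,p,q).$$

*Proof.* By continuity of $F_{S,r}$, it suffices to count the components of $X_S(r)$. This set is the part of the shell $r<\|V\|\le r+\delta$ where
$$H(V,r):=\|\nabla F_{S,r}(V)\|^2-\eta^2\|\nabla P_r(V)\|^2\le0.$$
By Fact 2.5(b), its intersection with any sphere $\|V\|=s$ has $O(k^{d-1})$ components. So $O(k^{d-1})$ components of $X_S(r)$ meet the outer sphere. A component whose closure meets the inner sphere meets $\|V\|=r+w$ for all small $w>0$, so there are $O(k^{d-1})$ of these as well. The remaining components are compact subsets of the open shell. Let $n^\circ(r)$ be their number.

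Let $\Omega:=\{(V,r):R<r<R+1,\ 0<\|V\|-r<\delta\}$. By Sard's theorem, the smooth map $\nabla_VH:\Omega\to\mathbb R^d$ has regular values $a_j\to0$. Each set $\Gamma_j:=\{\nabla_VH=a_j\}$ is a one-dimensional manifold, possibly empty.

Fix $r\in(R,R+1)$. The remaining components have disjoint compact neighborhoods in the open shell, with $H(\cdot,r)>0$ on their boundaries. For large $j$, the function $H(\cdot,r)-\langle a_j,\cdot\rangle$ has an interior minimizer in each neighborhood. Hence $n^\circ(r)\le\liminf_j\#\{V:(V,r)\in\Gamma_j\}$.

Write $s=\|V\|$ and $w=s-r$. Fatou's lemma and the area formula give
$$\int_{\mathcal I}n^\circ(r)\,dr\le\liminf_j\int_{\Gamma_j}|dr|\le\liminf_j\Big(\int_{\Gamma_j}|ds|+\int_{\Gamma_j}|dw|\Big).\tag{6}$$

Multiply the equations $\nabla_VH=a_j$ by suitable powers of $s$ and $\det(I+V)$. They become $d$ polynomial equations in $(V,s,r)$, of total degree $O(k)$ and of degree at most $2q-2$ in $r$. We adjoin the equation $\|V\|^2=s^2$. At a regular value of $w$ or of $s$ on $\Gamma_j$, the points of the fiber are nondegenerate solutions of the resulting square system. Almost all values are regular.

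*Fibers of $w$.* Substitute $r=s-w$. Fact 2.5(c) gives $O(k^d)$ nondegenerate solutions $(V,s)$. Since $0<w<\delta$, we get $\int_{\Gamma_j}|dw|=O(\delta k^d)$.

*Fibers of $s$.* The unknowns are $(V,r)$. Substitute $r=z^k$. The degrees remain $O(k)$, so there are $O(k^d)$ nondegenerate complex solutions $(V,z)$. Each point of the fiber has $r\ne0$ and produces $k$ of them. So the fiber has $O(k^{d-1})$ points. Since $R<s<R+2$, we get $\int_{\Gamma_j}|ds|=O(k^{d-1})$.

Inserting both bounds in (6) completes the proof. ∎

We call the radii *random* if each $r_l$ is uniform on $\mathcal I$ and independent of everything that happens before stage $l$. During stage $l$, the Euclidean algorithm may use full knowledge of $f$ and $r_0,\dots,r_l$.

**Theorem 3.6** (Convergence with finitely many changes). *Let $f$ be $C^1$, and let Algorithm 1 use Type B algorithms.*

- (a) *For any radii, $\liminf_{n\to\infty}\|\operatorname{grad}f(U_n)\|=0$.*
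- (b) *If $f$ is definable and $\{r_l\}$ is dense in $\mathcal I$, then $K<\infty$.*
- (c) *If $f$ is definable and the radii are random, there is an integer $K_0$, independent of the algorithms and of $U_0$, such that*
$$\mathbb P(K\ge K_0+j)\le(7/8)^j\qquad(j=0,1,\dots).$$
*In particular, $\mathbb E K\le K_0+7$.*
- (d) *If $f$ is a polynomial of degree at most $k$, one can take*
$$K_0\le C\,(k^{d-1}+k^q\Delta/\mu),\qquad C=C(N,p,q).$$
*Thus $\mathbb EK=O(k^{d-1})$ when $q=2$, $\mu\ge\Delta$ and $d\ge3$.*

*Proof.* **(a)** If $K<\infty$, the last stage is an uninterrupted run. The claim follows from Definition 3.2 and (5).

If $K=\infty$, then $P_{r_l}(W_l)\to0$ by Lemma 3.3(a), and so $\nabla P_{r_l}(W_l)\to0$. By (4), $\|\nabla f_{S_l}(W_l)\|\le2\|\nabla P_{r_l}(W_l)\|\to0$. Now apply (3).

**(b)** Suppose $K=\infty$. Take $\delta=1$, and take $\eta$ with $\Lambda\eta\,\#\mathcal S<1$. By Lemma 3.3(a), $t_l$ decreases to a limit $t_*$, while $F_l(W_l)\to t_*$ and $\|W_l\|-r_l\to0$. Since $\eta_l\to0$, we have $F_l(W_l)\in\mathcal L_{S_l}(r_l)$ for large $l$. Hence $g(r_l)\to0$, where
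$$g(r):=\min\Big\{1,\ \min_{S\in\mathcal S}\operatorname{dist}(t_*,\mathcal L_S(r))\Big\}.$$

By Lemma 3.4, $g>0$ on a set of positive measure. As $g$ is definable, it is continuous outside a finite set. So it is bounded away from zero on some open interval. A dense sequence visits this interval infinitely often, a contradiction.

**(c)** Fix $\delta\in(0,1]$ and $\eta:=1/(4\Lambda)$. Let $l_0$ be the first index with $\eta_{l_0}\le\eta$. Call the alarm of stage $l$ *deep* if $\|W_l\|>r_l+\delta$, and *shallow* otherwise. By Lemma 3.3(a), there are at most $q\Delta/(\mu\delta^q)$ deep alarms.

Let $Z_S(r)$ be the set of suprema of the components of $\mathcal L_S(r)$. Define the potential
$$\Psi(t):=\sum_{S\in\mathcal S}\int_{\mathcal I}\#\big(Z_S(r)\cap(-\infty,t)\big)\,dr.$$
It is nonnegative, nondecreasing, and at most $\Psi_{\max}:=\sum_S\int_{\mathcal I}n_S(r)\,dr<\infty$.

Suppose stage $l\ge l_0$ starts, and condition on the past. This fixes $S=S_l$ and $t_l$. Put
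$$z(r):=\max\big(Z_S(r)\cap(-\infty,t_l)\big),\qquad\max\emptyset:=-\infty.$$
Let $\zeta\in[-\infty,t_l)$ be a median of $z$, so that $\lambda\{z\le\zeta\}\ge1/2$ and $\lambda\{z\ge\zeta\}\ge1/2$. Call stage $l$ *favorable* if
$$t_l\notin\overline{\mathcal L_S(r_l)}\quad\text{and}\quad z(r_l)\le\zeta.$$
By Lemma 3.4, this has conditional probability at least $1/2-1/4=1/4$.

Suppose a favorable stage ends with a shallow alarm. Then $F_l(W_l)\in\mathcal L_S(r_l)$ and $F_l(W_l)\le t_l$. The component containing $F_l(W_l)$ has supremum below $t_l$, because $t_l\notin\overline{\mathcal L_S(r_l)}$. Therefore
$$t_{l+1}\le F_l(W_l)\le z(r_l)\le\zeta.$$
So $Z_S(r)$ meets $[t_{l+1},t_l)$ for every $r$ with $z(r)\ge\zeta$. This gives $\Psi(t_l)-\Psi(t_{l+1})\ge1/2$.

Since $(t_l)$ is nonincreasing, the number of favorable stages that end is at most
$$M:=\big\lceil2\Psi_{\max}+q\Delta/(\mu\delta^q)\big\rceil.$$

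On the event $\{K\ge l_0+j\}$, let $Y_j:=2^{-\nu}$, where $\nu$ counts the favorable stages among $l_0,\dots,l_0+j-1$. Off this event, let $Y_j:=0$. The variable $Y_j$ is determined before stage $l_0+j$, so $\mathbb EY_{j+1}\le\frac78\mathbb EY_j$. On the event we have $Y_j\ge2^{-M}$. Hence
$$\mathbb P(K\ge l_0+j)\le2^M(7/8)^j.$$
As $(7/8)^6<1/2$, we may take $K_0:=l_0+6M$.

**(d)** Choose $\delta=1/k$ in the proof of (c). Lemma 3.4 gives $l_0=O(\log^2(2k))$, and Lemma 3.5 gives $\Psi_{\max}=O(k^{d-1})$. ∎

Once $K$ is finite, results for the Euclidean algorithm on a single coercive definable function become results on the manifold.

**Corollary 3.7.** *Let $f$ be definable and $C^1$, let the radii be random, and let Type B algorithms be used. Almost surely there is a last stage, with cost function $F=F_K$ and iterates $V_n$. The following hold, (a) and (b) almost surely.*

- (a) *$\|\operatorname{grad}f(U_n)\|=O(\|\nabla F(V_n)\|)$. In particular, if $\nabla F(V_n)\to0$, every cluster point of $(U_n)$ is stationary.*
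- (b) *If $V_n\to V^\star$, then $U_n$ converges to a stationary point $U^\star$, and $\|U_n-U^\star\|\le2\|V_n-V^\star\|$. If $U^\star$ is an isolated stationary point, then $F=f_{S_K}$ near $V^\star$.*
- (c) *Suppose that, for all $\epsilon\in(0,1]$, each run reaches $\|\nabla F_{S,r}\|\le\epsilon$ within $C_0\epsilon^{-\alpha}$ iterations, uniformly in $S$, $r$ and starting points of norm at most $R$. Then Algorithm 1 reaches $\|\operatorname{grad}f\|\le\epsilon$ within $O(\epsilon^{-\alpha})$ iterations in expectation. The constant depends on $f$.*

*Proof.* Part (a) is (5).

In (b), Definition 3.2 gives $\nabla F(V^\star)=0$. By (5), $U^\star:=\Phi_{S_K}^{-1}(V^\star)$ is stationary and $\|V^\star\|\le r_K$. The distance bound holds because $\Phi_{S_K}^{-1}$ is $2$-Lipschitz. There are countably many numbers $\|\Phi_S(U)\|$ with $S\in\mathcal S$ and $U$ an isolated stationary point. Almost surely no radius equals one of them, so $\|V^\star\|<r_K$ when $U^\star$ is isolated.

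For (c), inequality (5) shows that within $C_0(2\kappa/(\eta_l\epsilon))^\alpha$ iterations, stage $l$ either ends or reaches $\|\operatorname{grad}f\|\le\epsilon$. The expected total is at most
$$C_0(2\kappa/\epsilon)^\alpha\sum_l\eta_l^{-\alpha}\,\mathbb P(K\ge l).$$
The series converges by Theorem 3.6(c). ∎

### 3.3. Sharpness of the number of changes

Fix $R'>0$. A *patch* is a set $\Phi_S^{-1}(\{\|V\|\le R'\})$ with arbitrary $S\in\mathrm O(N)$.

**Theorem 3.8.** *There is $c=c(N,p,R')>0$ with the following property. For every large $k$, there are a polynomial $f$ of degree at most $k$, a point $U_0$ and $\epsilon>0$ such that every continuous path in $\{f\le f(U_0)\}$ from $U_0$ to a point with $\|\operatorname{grad}f\|\le\epsilon$ needs at least $ck^{d-1}$ cuts to be divided into subpaths that each lie in a patch.*

*Proof.* *Step 1: a tube that cannot be crossed within one patch.* Put $\rho:=2/(1+R')$. By (2), every $U$ in the patch with center $S$ satisfies
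$$\|Ue_1+Se_1\|=2\|(I+V)^{-1}e_1\|\ge\rho.\tag{7}$$
Choose finitely many distinct points $U^j$, in one component of the manifold, whose first columns form a $\rho/3$-net of the unit sphere.

The diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points. Hence there is a smooth embedding $\chi$ of $\mathcal C:=[-2,2]^d$ with $\chi(0,\dots,0,z_j)=U^j$ for distinct $z_j\in(-1/2,1/2)$. After shrinking the first $d-1$ coordinates, $\chi$ maps each slice $\{x_d=z_j\}$ to within $\rho/3$ of $U^j$.

Consider a path in $\chi(\mathcal C)$ along which $x_d$ takes both values $\pm1/2$. Its first column comes within $2\rho/3$ of every unit vector. By (7), it lies in no patch.

*Step 2: the polynomial.* By the $C^1$ Weierstrass theorem, there is a polynomial map $Y:\mathbb R^{N\times p}\to\mathbb R^d$ such that, on $\mathcal C$, the map $Y\circ\chi$ has invertible derivative and $\|Y(\chi(x))-x\|_\infty\le1/8$. The map $Y$ does not depend on $k$.

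Let $m:=\lfloor k/(2\deg Y)\rfloor$, and let $T_m$ be the Chebyshev polynomial of degree $m$. For a small $\sigma>0$, set
$$h(y):=\sigma y_1+\sum_{i=1}^{d-1}\big(y_{i+1}-T_m(y_i)\big)^2,\qquad f:=h\circ Y.$$
Then $\deg f\le k$.

If $\partial_dh=\dots=\partial_2h=0$, the squared terms vanish one after another, and then $\partial_1h=\sigma\ne0$. So $f$ has no stationary point in $\chi(\mathcal C)$. Choose $\epsilon>0$ below the minimum of $\|\operatorname{grad}f\|$ on this set.

Let $y^0_1=0$ and $y^0_{i+1}=T_m(y_i^0)$, so that $y^0\in[-1,1]^d$. Brouwer's theorem, applied to $x\mapsto x-Y(\chi(x))+y^0$, gives an interior point $U_0$ of $\chi(\mathcal C)$ with $Y(U_0)=y^0$. Thus $f(U_0)=0$.

*Step 3: counting the cuts.* A path as in the statement must leave $\chi(\mathcal C)$. Follow it until it first meets $\chi(\partial\mathcal C)$, and write $y=Y(U)$. Along this part $\|y\|_\infty\le3$, and at its end $\|y\|_\infty\ge15/8$.

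From $h(y)\le0$ we get $y_1\le0$ and $\sum_i(y_{i+1}-T_m(y_i))^2\le3\sigma$. Recall that $T_m\circ T_n=T_{mn}$. If $\sigma$ is small enough in terms of $m$ and $d$, then
$$|y_i-T_{m^{i-1}}(y_1)|\le1/4\quad(1\le i\le d)\qquad\text{whenever }y_1\in[-1,0].$$
At such points $\|y\|_\infty\le5/4$. So $y_1$ must reach $-1$ before the path meets $\chi(\partial\mathcal C)$.

The polynomial $T_{m^{d-1}}$ takes the values $\pm1$ alternately at $\lfloor m^{d-1}/2\rfloor+1$ points of $[-1,0]$. At the times when $y_1$ first reaches these points, $x_d$ is alternately at least $5/8$ and at most $-5/8$. By Step 1, there is a cut strictly between any two consecutive such times. This gives at least $\lfloor m^{d-1}/2\rfloor\ge ck^{d-1}$ cuts. ∎

**Remark 3.9** (Theorem 3.6(d) is sharp). Scale this $f$ so that $\Delta\le\mu$, and run Algorithm 1 with gradient descent and a small constant stepsize. Then $F_l$ decreases along each segment between iterates. The resulting path stays in $\{f\le f(U_0)\}$, and each stage stays in a patch with $R'=R+3$. By Theorem 3.6(a), the path reaches points with arbitrarily small gradient. Hence $K\ge ck^{d-1}$ for every choice of radii. The same argument applies to the original ALCP strategy with small gradient steps.

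### 3.4. Related frameworks

Dynamic trivializations [7, 8, 9] move the base point of a retraction after a fixed number of steps, or when the iterate leaves a ball. Their convergence results concern particular algorithms. The rule of [1] likewise tests only the position of the iterate, and Example 2.3 shows that it can fire forever. Algorithm 1 lets the wall keep the iterates bounded and restarts only when the wall obstructs descent.

Constraint-dissolving methods [19] also let a Euclidean algorithm run without restarts. They use an exact penalty in all $Np$ ambient variables, need a sufficiently large penalty weight, and produce iterates off the manifold. Algorithm 1 uses $d$ variables, evaluates $f$ only on the manifold, and allows any $\mu>0$.

## 4. Conclusion

With a wall and the alarm condition (4), the ALCP strategy converges for a wider class of algorithms and cost functions than in [1]. For every definable cost function it needs only finitely many changes of the center point, and for polynomials the order $k^{d-1}$ is optimal when $d\ge3$.

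These results concern a modified strategy. For the original one, Proposition 2.2 gives finiteness for generic cost functions, and Example 2.3 shows that it can fail for quadratic ones. Our bounds are worst-case bounds with constants that depend on the dimension, so they do not explain the very small numbers of changes observed in [1]. We have not tested the modified strategy numerically.
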